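# Board packing with negative gains: a polylogarithmic guarantee, and red-blue covering by rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the board packing problem (BoPP), rectangles are bought and placed, possibly overlapping, on an $m\times n$ board of positive and negative gains. We give a randomized polynomial-time algorithm for arbitrary gains, arbitrary sizes and nonnegative costs. Its expected profit is at least what any solution would earn if its positive gains were multiplied by $1-1/e$ and its negative gains by $O(\varepsilon^{-2}\log^3\min\{m,n\})$, less $\varepsilon$ times the total positive gain of the board. It yields an $O(\log^4\nu)$-approximation for red-blue set cover with $\nu$ points and arbitrary axis-parallel rectangles in the plane, for which, to our knowledge, only polynomial ratios were known. A polylogarithmic loss is necessary in both results unless NP has randomized quasi-polynomial algorithms. The additive term is necessary under the randomized Almost-Exponential Time Hypothesis.

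*Keywords:* Combinatorial optimization, Approximation algorithms, Linear programming, Covering, Red-blue set cover

## 1. Introduction

A board is an array with $m$ rows and $n$ columns in which each cell $q$ carries an integer gain $g_q$. Each rectangle $r$ of a given set $R$ has a height, a width and an integer cost $c_r\ge0$. A *solution* $S$ buys some of the rectangles, each at most once, and puts each on a block of cells of its size. Overlaps are allowed, and a covered cell counts once. Let $g^+(S)$ be the sum of the covered positive gains. Let the *penalty* $g^-(S)$ be the absolute value of the sum of the covered negative gains, and let $c(S)$ be the purchase cost. The *board packing problem* (BoPP) asks for the maximum of
$$\operatorname{profit}(S)=g^+(S)-g^-(S)-c(S).$$
We write $G$ for the sum of all positive gains of the board, and $\ell=\log(2\min\{m,n\})$. Logarithms have base 2.

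Abraham, Dosa, Hvattum, Olaj, & Tuza (2023) introduced BoPP. They proved it NP-hard, gave an integer program and an evolutionary algorithm, and tested which features of a board make it difficult. Their paper gives no approximation guarantee. The obstacle is that overlapping rectangles share their penalties. On the board $(3,-4,3)$, with two free $1\times2$ rectangles, each rectangle alone loses 1, while the two together earn 2. In general a large group of rectangles may be profitable although no small part of it is.

We show that this obstacle costs only a polylogarithmic factor on the penalty. For $0<\varepsilon<1$, our algorithm has expected profit at least
$$(1-1/e)\,g^+(S)-c(S)-O(\varepsilon^{-2}\ell^3)\,g^-(S)-\varepsilon G\qquad\text{for every solution } S. \tag{1}$$
The form of (1) is forced. It is NP-hard to decide whether any positive profit is possible, so no ordinary approximation ratio exists unless P = NP. Under the hypotheses stated in Section 2, the factor on $g^-(S)$ cannot be $\log^{1-\zeta}(mn)$ for any $\zeta>0$, and the term $\varepsilon G$ cannot be dropped.

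A first line of related work concerns coverage without penalties. There are approximation schemes for placing identical rectangles on nonnegative weights (Jin, Li, Wang, Zhang, & Zhang, 2017). Bhore, Chan, & Manurangsi (2026) treat many other geometric families, and Ashley et al. (2009) study coverage minus cost in general set systems. A bound of the form $(1-1/e)g^+(S)-c(S)$, up to a small additive error, follows from Sviridenko, Vondrák, & Ward (2017). Their method needs a submodular objective, which negative cells destroy.

A second line is *red-blue set cover* (Carr, Doddi, Konjevod, & Marathe, 2000). Here one chooses given sets so as to cover all blue points and as few red points as possible. For $s$ arbitrary sets, Chlamtáč, Makarychev, & Vakilian (2023) obtain the ratio $\tilde O(s^{1/3})$. Geometry has helped for congruent objects. For arbitrary axis-parallel rectangles the problem is APX-hard (Shanjani, 2020; Madireddy, Nandy, & Pandit, 2021), and we know of no earlier ratio better than the general polynomial ones. We derive the ratio $O(\log^4\nu)$ for $\nu$ points from (1). Table 1 compares these results.

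**Table 1.** Polynomial-time ratios for red-blue set cover.

| Sets | Ratio | Reference |
|---|---|---|
| Unit squares | $1+\varepsilon$ | Chan & Hu (2015) |
| Unit disks | $O(1)$ | Madireddy & Mudgal (2023) |
| Arbitrary | $\tilde O(s^{1/3})$ | Chlamtáč et al. (2023) |
| Arbitrary axis-parallel rectangles | $O(\log^4\nu)$ | Theorem 3 |

Our algorithm cuts each rectangle into two wings along a dyadic vertical line, as in Agarwal, van Kreveld, & Suri (1998). The penalties of either wing can be organized in a tree, but then a rectangle must be paid for in two unrelated trees. Such pairs of requirements are what makes general red-blue set cover hard. The main new step shows that a wing which covers a positive cell needs no tree: apart from a small error, its penalty can be paid directly from the linear program. One tree per rectangle remains, and we round it by the method of Garg, Konjevod, & Ravi (2000). To keep the trees small we guess budgets that decrease along each path, an idea of Friggstad & Mousavi (2023) and Chekuri, Jain, Kulkarni, Zheng, & Zhu (2024).

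Section 2 proves the lower bounds. Section 3 builds the linear program, and Section 4 rounds it. Section 5 gives the consequences for covering, and Section 6 concludes.

## 2. Hardness of approximating Board Packing

All algorithms below may be randomized. An *$(\alpha,\beta,\rho)$-algorithm* runs in polynomial time and has expected profit at least
$$\alpha g^+(S)-\beta G-\rho\,\bigl(g^-(S)+c(S)\bigr)$$
for every solution $S$. The *regret* of a solution is $G-\operatorname{profit}(S)$. We speak of *unlimited supply* if each rectangle may be bought any number of times.

A *covering instance* is a board with blue cells, red cells with positive integer weights, and rectangles at fixed positions with nonnegative integer costs. The *loss* of a family of rectangles is its cost plus the weight of the red cells it covers. The task is to cover all blue cells at minimum loss. Replacing coordinates by ranks, with ties broken arbitrarily, turns planar red-blue set cover with rectangles and $\nu$ points into a covering instance on a $\nu\times\nu$ board.

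**Lemma 1.** *Let $\alpha>\beta\ge0$ be constants and let $\rho\ge1$. An $(\alpha,\beta,\rho)$-algorithm for rectangles at fixed positions gives, with high probability, an $O(\rho\log(2b))$-approximation for covering instances with $b$ blue cells.*

*Proof.* Optimum 0 is easy to recognize. Otherwise, by trying all powers of two, we may assume that we know $\Lambda$ with $\mathrm{OPT}\le\Lambda<2\,\mathrm{OPT}$. Round $\rho$ up to an integer, and fix a rational $0<\theta\le\min\{1,\alpha-\beta\}$.

Spread a total gain $G=2\rho\Lambda/\theta$ evenly over the blue cells not yet covered. Give each red cell minus its weight, and scale all data to integers. Comparison with an optimal cover shows that the expected profit is at least $\theta G-\rho\Lambda=\theta G/2$. The profit never exceeds $G$, so it is at least $\theta G/4$ with probability at least $\theta/4$.

Repeat until this happens. The solution then covers a $\theta/4$ share of the remaining blue cells at loss at most $G=O(\rho\,\mathrm{OPT})$. After $O(\log(2b))$ such phases all blue cells are covered. □

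We use two known lower bounds.

- *Group Steiner tree on trees.* Given a rooted tree with edge costs and groups of leaves, find a cheapest subtree that contains the root and meets every group. For every $\zeta>0$, this problem has no polynomial-time approximation within $\log^{2-\zeta}$ of the input size, unless NP has randomized quasi-polynomial algorithms (Halperin & Krauthgamer, 2003).
- *Densest subgraph.* The Almost-Exponential Time Hypothesis (Almost-ETH) says that for no $\zeta>0$ can 3-SAT with $s$ variables be solved in time $O(2^{s^{1-\zeta}})$. Under it, no polynomial-time algorithm can, given a graph on $\nu$ vertices and $K\le\nu$, distinguish the following cases: there is a $K$-clique, or every $K$-vertex subgraph has edge density at most $2^{-\sqrt{\log\nu}}$ (Manurangsi, 2026, Theorem 1). The reduction is deterministic, so the randomized hypothesis excludes randomized algorithms.

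**Theorem 1.** *The following hold even if all rectangles have cost zero.*

*(i) It is NP-hard to decide whether an instance of BoPP has a solution of positive profit.*

*(ii) Fix $\zeta>0$, and assume that NP has no randomized quasi-polynomial algorithms. Then BoPP has no $(\alpha,\beta,\log^{1-\zeta}(mn))$-algorithm with constants $\alpha>\beta\ge0$. Moreover, no polynomial-time algorithm approximates the minimum regret within $\log^{2-\zeta}(mn)$, with or without unlimited supply, or weighted red-blue set cover with rectangles within $\log^{2-\zeta}\nu$.*

*(iii) Under randomized Almost-ETH, BoPP has no $(1/\rho,0,\rho)$-algorithm with $\rho=\log^D(mn)$, for any fixed $D$.*

The three proofs use one board, which puts corners on two antidiagonals in the manner of Chan & Grant (2014). Its size is $2Q\times2Q$. To intervals of $\{1,\dots,Q\}$ we assign the cells
$$\operatorname{top}[i,i']=(i',\,Q+1-i),\qquad \operatorname{bot}[j,j']=(Q+j,\,2Q+1-j').$$
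Let $P(i,j)$ be the block with opposite corners $\operatorname{top}[i,i]$ and $\operatorname{bot}[j,j]$. We call $i$ its *upper position* and $j$ its *lower position*. It contains a top cell exactly when the corresponding interval contains $i$. It contains a bottom cell exactly when the corresponding interval contains $j$. Its size is $(Q+d+1)\times(Q-d+1)$, which depends only on the *offset* $d=j-i$.

To *forbid* a cell is to give it gain $-G-1$. A solution is *legal* if it avoids the forbidden cells; every solution of positive profit is legal. We forbid all cells whose coordinate sum is below $Q+1$ or above $3Q+1$. A rectangle of the above size can then be placed legally only as some $P(i,i+d)$. We also forbid $\operatorname{top}[i,i]$ and $\operatorname{bot}[j,j]$ for all positions that are not in use. Gains that are not mentioned are zero.

**Proof of (i).** Take a set cover instance with $a\ge2$ elements, $b$ sets and budget $h$, and let $Q=ab$. Element $i$ uses upper position $i$, and set $j$ uses lower position $ja$. For each element $i$ of each set $j$, provide one rectangle of offset $ja-i$. This number determines $i$ and $j$, so $P(i,ja)$ is the only legal place for that rectangle.

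Give gain $h+1$ to each $\operatorname{top}[i,i]$ in use, gain $-1$ to each $\operatorname{bot}[ja,ja]$, and gain $-(a-1)(h+1)$ to $\operatorname{top}[1,Q]$. A nonempty legal solution that involves $a'$ elements and $h'$ sets has profit $(h+1)(a'-a+1)-h'$. This is positive exactly when $a'=a$ and $h'\le h$. □

**Proof of (ii).** Use the positions and rectangles of (i), with groups in place of elements and leaves in place of sets. Number the leaves in depth-first order. The cells $\operatorname{top}[i,i]$ of the groups are blue. If the leaves below an edge are $j,\dots,j'$, add the cost of the edge to the red weight of $\operatorname{bot}[ja,j'a]$.

The loss of a legal family now equals the cost of the subtree spanned by the root and the leaves it uses. The family covers all blue cells exactly when it serves all groups. This proves the statement on red-blue set cover.

For regret, give each red cell minus its weight, and give each blue cell a gain larger than the cost of the whole tree. The regret of a legal cover equals its loss. Any other solution has regret larger than the cost of the whole tree. Extra copies of a rectangle do not help.

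Finally, Lemma 1 applies to an algorithm for BoPP on these boards, because the solutions it accepts have positive profit and are therefore legal. So $\rho=\log^{1-\zeta}(mn)$ would give the ratio $O(\log^{2-\zeta}(mn))$ for group Steiner tree. □

**Proof of (iii).** We use the supply of rectangles to bound the number of chosen edges of a graph. Random classes play a similar role in Chlamtáč et al. (2023, Section 5).

Let a graph on $\nu$ vertices and $K\ge2$ be given. Put $\mu=2^{-\sqrt{\log\nu}}$ and $M=K^2\nu^2$. Form a bipartite graph $H$ with $\nu$ left copies and $\nu$ right copies of each vertex, joining copies of adjacent vertices. Choose independent random injections $\varphi$ and $\psi$ of the two sides into $\{1,\dots,M\}$. An edge $ab$ of $H$ gets the *index*
$$s=\psi(b)-\varphi(a)+M\in\{1,\dots,2M-1\}.$$
Edges with a common endpoint have different indices.

Put $L=4M^2$ and $Q=(M+1)L$. An edge $ab$ of index $s$ uses the upper position $\varphi(a)L+2Ms$ and the lower position $\psi(b)L+2Ms+s$. For each index $s$ there is one rectangle, of offset $(s-M)L+s$.

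Suppose that the rectangle of index $s''$ joins the upper position of an edge $ab$ of index $s$ to the lower position of an edge $a'b'$ of index $s'$. Then
$$\bigl(\psi(b')-\varphi(a)-s''+M\bigr)L+2M(s'-s)+(s'-s'')=0.$$
Since $|s'-s|$ and $|s'-s''|$ are at most $2M-2$, all three terms vanish. Hence $s=s'=s''$ and $b=b'$, so the two edges coincide. Legal solutions are therefore exactly the sets of edges of $H$ with distinct indices.

Give gain $\vartheta=2^{\lfloor\sqrt{\log\nu}/2\rfloor}\le\mu^{-1/2}$ to $\operatorname{top}[i,i]$ for each upper position $i$ in use. For each left vertex $a$, give gain $-2K\nu$ to $\operatorname{top}[\varphi(a)L,\,(\varphi(a)+1)L-1]$. Treat the right vertices likewise, using $\psi$ and bottom cells. A legal solution earns $\vartheta$ per edge and pays $2K\nu$ per distinct endpoint.

Suppose first that there is a $K$-clique. Its copies span $E$ edges of $H$, where $M/2\le E\le M$. Two distinct edges have the same index with probability at most $2/M$. So the expected number of ordered pairs of these edges with equal index, including the diagonal pairs, is at most $3E$. With probability at least $2/3$ it is at most $9E$. By the Cauchy–Schwarz inequality, at least $E/9\ge M/18$ indices then occur. This gives a solution with $g^+\ge\vartheta M/18$ and $g^-\le4M$.

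Suppose next that all $K$-vertex subgraphs have density at most $\mu$. Then any $x$ vertices span at most $\mu x(x-1)+\sqrt\mu Kx$ ordered adjacent pairs. For $x\ge K$ this follows by averaging, and for $x<K$ from the bound $\min\{x^2,\mu K^2\}$.

Take a legal solution with $\sigma\nu$ endpoints. For each original vertex $v$, let $f_v$ be the larger of the two fractions of its left and right copies that are endpoints. Then $\sum_v f_v\le\sigma$, and the solution has at most $\nu^2\sum f_vf_{v'}$ edges, summed over ordered adjacent pairs. Selecting each $v$ independently with probability $f_v$ shows that this sum is at most $\mu\sigma^2+\sqrt\mu K\sigma$. The solution also has at most $2M$ edges.

Use the first bound if $\sigma\le K/\sqrt\mu$, and the second otherwise. In both cases there are at most $2\sqrt\mu K\sigma\nu^2$ edges, so the profit is not positive.

The board has polynomial size, and $\vartheta$ grows faster than any power of $\log\nu$. For large $\nu$, a $(1/\rho,0,\rho)$-algorithm would thus have expected profit at least 1 whenever the solution above exists. Since $G$ is polynomial in $\nu$, polynomially many runs would find a positive profit with high probability. This distinguishes the two cases. □

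**Remark.** The polylogarithmic ratio of Theorem 3 is special to the plane. Unless NP has quasi-polynomial algorithms, red-blue set cover with $s$ sets cannot be approximated within $2^{\log^{1-\zeta}s}$, even if each set has one blue element $i$ and two red elements $j,h$ (Carr et al., 2000). Number the elements from 1 to $Q$, and write $\bar\imath=Q+1-i$. Represent such a set by the box $[-\bar\imath,j]\times[-\bar\jmath,h]\times[-\bar h,i]$. Represent blue $i$ by the point $(-\bar\imath,0,i)$, and red $j$ by the two points $(j,-\bar\jmath,0)$ and $(0,j,-\bar\jmath)$. Each box contains exactly one point for each of its three elements, so losses change by a factor of at most 2. The same hardness therefore holds for boxes in $\mathbb R^3$.

## 3. Mathematical programming model

From now on each rectangle may come with an arbitrary list of admissible positions. A *placement* is a rectangle together with one of them.

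Transpose the board so that $n\le m$. Split every cell into $2\times2$ cells, one of which keeps the gain while the others get zero. Pad the board with zeros until $m$ and $n$ are powers of two. Only the images of the original placements are admissible, so each placement has at least two rows and two columns. Put $k=\log n=O(\ell)$.

Let $w_q=\max\{0,-g_q\}$, and let $w(X)$ be the sum of $w_q$ over a set $X$ of cells. Let $W$ be this sum over the whole board. *Dyadic* intervals of rows or columns are those obtained from the full range by repeated halving.

### 3.1. Wings, stems and tips

A *flank* is a dyadic interval of at most $n/2$ columns, together with the cells in those columns. Every cell lies in exactly $k$ flanks. Each flank has a *sibling*, the other half of the next larger dyadic interval. We number the columns of a flank $1,2,\dots$, starting next to its sibling.

The smallest dyadic interval containing the columns of a placement consists of two sibling flanks. The placement meets both, and we call its two parts its *wings*. In the numbering of its flank, a wing has the form $Y\times\{1,\dots,a\}$ for an interval $Y$ of rows.

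A *cut* of this wing is a number $b\in\{1,\dots,a+1\}$. It divides the wing into the *stem*, in the columns below $b$, and the *tip*, in the remaining columns. Either part may be empty.

**Lemma 2.** *Any family of wings in one flank can be cut so that the tips cover the union of the wings and no cell lies in more than two tips.*

*Proof.* Sweep the columns in decreasing order, keeping a set of active wings. At column $b$, activate the wings that end there. Then, as long as the rows of some active wing are covered by the rows of the other active wings, remove that wing for good and give it the cut $b+1$. Wings that are never removed get the cut 1.

The tips that meet column $b$ belong exactly to the wings active after step $b$. Removals do not change the union of the active row intervals, so these tips cover the whole union of the wings in column $b$. Among three intervals with a common row, one lies in the union of the other two. Hence no cell is in three tips. □

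### 3.2. A tree for each flank

Fix a flank $F$. For a column number $a$, let $\operatorname{low}(a)$ be the largest power of two dividing $a$, and put
$$B(a)=\{a-\operatorname{low}(a)+1,\dots,a\}.$$
Repeatedly subtracting $\operatorname{low}$ gives the *chain* $a_1<\dots<a_j=a$ of positive numbers. Here $j\le k$, and $B(a_1),\dots,B(a_j)$ partition $\{1,\dots,a\}$.

The nodes of the tree $\mathcal T_F$ are the sequences of triples $(a_i,J_i,\gamma_i)$, $i=1,\dots,j$, with the following properties:

- $a_1,\dots,a_j$ is a chain;
- $J_1\supseteq\dots\supseteq J_j$ are dyadic intervals of at least two rows;
- the *budgets* $\gamma_1\ge\dots\ge\gamma_j$ are either all zero, or powers of two with $1\le\gamma_1\le2W$ and $\gamma_j\ge\gamma_1/(mn)$. Negative exponents are allowed.

The root is the empty sequence. The parent of a node is obtained by deleting its last triple.

Let a node $v$ end in $(a,J,\gamma)$. Let $Y'$ be the longest interval of rows that ends at the last row of the first half of $J$ and satisfies $w(Y'\times B(a))\le\gamma$. Let $Y''$ be the longest interval that starts at the next row and satisfies the same bound. Either may be empty. The *region* of $v$ is $(Y'\cup Y'')\times B(a)$, and its *price* is $2\gamma$. Thus the weight $w$ of a region is at most its price. The root has empty region and price zero.

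A node *shelters* a wing in $F$ if the regions of the node and its ancestors together contain the wing.

**Lemma 3.** *The tree $\mathcal T_F$ has depth at most $k$ and polynomial size. For any family of wings in $F$ with union $U$, there is a subtree containing the root that has total price at most $8k\,w(U)$ and contains a sheltering node for each of the wings.*

*Proof.* There are at most $n$ chains. The intervals $J_i$ are determined by the last of them and by their nonincreasing lengths, which leaves at most $m\cdot2^{k+\log m}$ choices. There are $O(\log(W+2))$ choices of $\gamma_1$. The nonincreasing ratios $\gamma_i/\gamma_1$ can be chosen in at most $2^{k+1+\log(mn)}$ ways. This bounds the size.

A *run* at column $a$ is a maximal interval $C$ of rows with $C\times\{a\}\subseteq U$. It has at least two rows. Since $U$ is a union of wings, $C\times\{1,\dots,a\}\subseteq U$. Define
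$$D(a,C)=U\cap\bigl(C\times\{a-\operatorname{low}(a)+1,\dots,a+\operatorname{low}(a)\}\bigr).$$
This set contains $C\times B(a)$. For a fixed value of $\operatorname{low}(a)$ these sets are pairwise disjoint, and $\operatorname{low}(a)$ takes at most $k$ values. Therefore
$$\sum_{a,C}w(D(a,C))\le k\,w(U).\tag{2}$$

We assign a node to each pair $(a,C)$. Let $a_1,\dots,a_j$ be the chain of $a$. Let $C_i$ be the run at $a_i$ that contains $C$, and let $J_i$ be the smallest dyadic interval containing $C_i$. The $C_i$, and hence the $J_i$, decrease with $i$. So do the sets $D_i=D(a_i,C_i)$, because $\operatorname{low}(a_{i+1})\le\operatorname{low}(a_i)/2$.

If $w(D_1)=0$, take all budgets zero. Otherwise let $\gamma_1$ be the least power of two that is at least $w(D_1)$. Let $\gamma_i$ be the least power of two that is at least $\max\{w(D_i),\gamma_1/(mn)\}$. This defines a node, whose ancestors are the root and the nodes of the pairs $(a_i,C_i)$.

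The run $C_i$ contains both middle rows of $J_i$, and $w(C_i\times B(a_i))\le w(D_i)\le\gamma_i$. So the region of the node of $(a_i,C_i)$ contains $C_i\times B(a_i)$. Consequently a wing $Y\times\{1,\dots,a\}$ of the family is sheltered by the node of $(a,C)$, where $C$ is the run containing $Y$.

Finally, $\gamma_i\le2w(D_i)+\gamma_1/(mn)$ and $\gamma_1\le2w(D_1)$. There are at most $mn$ pairs $(a,C)$. Hence the last budgets of all these nodes sum to at most $4\sum_{a,C} w(D(a,C))$. By (2), the total price is at most $8k\,w(U)$. □

### 3.3. The linear program

A *marked placement* $\pi$ is a placement with a cut for each of its wings. There are polynomially many of them. Let $c_\pi$ be the cost of its rectangle, and let $\operatorname{tips}(\pi)$ be the union of its two tips. The letter $p$ will always denote a cell of positive gain. We use three kinds of sets:

- $\Pi_r$ consists of the marked placements of rectangle $r$;
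- $\Pi_p$ consists of those with $p\in\operatorname{tips}(\pi)$;
- $\Pi_p^F\subseteq\Pi_p$ consists of those for which the wing containing $p$ is a wing in the flank $F$.

Let $\mathcal A$ be the collection of all sets $\Pi_r$ and $\Pi_p$. For a rational $0<\varepsilon<1$, put
$$\delta=\frac{\varepsilon}{12k},\qquad T=\Bigl\lceil\frac{162k}{\varepsilon^2}\Bigr\rceil,$$
and fix a rational $\kappa$ with $1-1/e-\varepsilon/3\le\kappa\le1-1/e$.

All variables are nonnegative. The variable $x_\pi$ indicates that $\pi$ is used, and we write $x(A)=\sum_{\pi\in A}x_\pi$. The variables $y_p$ and $u_q$ indicate covered cells, and $t_v$ indicates that node $v$ is bought. There is a variable $x_{\pi,v}$ whenever $v$ shelters a wing of $\pi$; missing variables are read as zero. We write $v'\preceq v$ if $v'$ is $v$ or a descendant of $v$. The model maximizes
$$\kappa\sum_pg_py_p-\sum_\pi\bigl(c_\pi+w(\operatorname{tips}(\pi))\bigr)x_\pi-\frac1\delta\sum_qw_qu_q-T\sum_v\operatorname{price}(v)\,t_v\tag{3}$$
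subject to
$$x(\Pi_r)\le1\qquad\text{for all } r,\tag{4}$$
$$y_p\le1,\qquad y_p\le x(\Pi_p)\qquad\text{for all } p,\tag{5}$$
$$x\bigl(\{\pi\in\Pi_p^F: \pi\text{ covers }q\}\bigr)\le2u_q\qquad\text{for all } F,\ p\text{ and all cells } q,\tag{6}$$
$$\sum_{v\in\mathcal T_F}x_{\pi,v}=x_\pi\qquad\text{whenever }\pi\text{ has a wing in }F,\tag{7}$$
$$t_{\text{root}}=1,\qquad t_v\le t_{\operatorname{parent}(v)}\qquad\text{in every tree},\tag{8}$$
$$\sum_{\pi\in A}\ \sum_{v'\preceq v}x_{\pi,v'}\le2t_v\qquad\text{for all }A\in\mathcal A\text{ and all nodes }v.\tag{9}$$

Constraints (4) and (5) correspond to constraints in the model of Abraham et al. (2023). Constraints (6)–(9) replace their constraint for negative cells. Constraints (6) are of the kind used by Carr et al. (2000), but they count only tips. The model has polynomial size.

**Lemma 4.** *For every solution $S$, the optimum of (3)–(9) is at least*
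$$\kappa\,g^+(S)-c(S)-(1/\delta+2k+8k^2T)\,g^-(S).$$

*Proof.* Cut the wings of $S$ by Lemma 2, flank by flank, and set $x_\pi=1$ for the resulting marked placements. Set $y_p=1$ and $u_q=1$ on the covered cells. In each flank, set $t_v=1$ on the subtree given by Lemma 3. For each wing, set $x_{\pi,v}=1$ for one sheltering node of that subtree. All other variables are zero.

Constraints (4), (7) and (8) are clear, and (5) and (6) follow from Lemma 2. For (9), let $v\in\mathcal T_F$. The left side is zero unless $t_v=1$. At most one used member of $\Pi_r$ exists. A used member of $\Pi_p$ with a wing in $F$ has $p$ in its tip in $F$ or in the sibling of $F$. Only one of these two flanks can contain $p$, so Lemma 2 allows at most two such members.

Each cell lies in $k$ flanks. Hence the tips weigh at most $2k\,g^-(S)$ in total, and the prices sum to at most $8k^2g^-(S)$. □

## 4. Rounding algorithm

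**Theorem 2.** *Let the gains and the rectangle sizes be arbitrary, let the costs be nonnegative, and let $0<\varepsilon<1$. A randomized algorithm, polynomial in the input size and $1/\varepsilon$, finds a solution whose expected profit is at least*
$$(1-1/e)\,g^+(S)-c(S)-O(\varepsilon^{-2}\ell^3)\,g^-(S)-\varepsilon G$$
*for every solution $S$. The implied constant is absolute. The same holds if each rectangle is restricted to a given list of positions.*

The algorithm has four steps.

1. Solve (3)–(9), and put $Z=\{q:u_q\ge\delta\}$. Call a wing of a marked placement *safe* if its stem lies in $Z$. Call $\pi$ *usable* if at least one of its wings is safe.
2. Perform $T$ independent rounds. In each round, and independently in each tree, keep the root. Keep each child $v$ of a kept node independently with probability $t_v/t_{\operatorname{parent}(v)}$. Let $I_v$ indicate that $v$ is kept, so that $\mathbb E I_v=t_v$.
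3. In each round define a weight $\xi_\pi$ as follows. If $\pi$ is not usable, $\xi_\pi=0$. If both wings are safe, $\xi_\pi=x_\pi$. If exactly one wing is unsafe and it lies in $F$, then
$$\xi_\pi=\sum_{v\in\mathcal T_F,\ t_v>0}x_{\pi,v}I_v/t_v .$$
Let $\hat x_\pi$ be the average of $\xi_\pi$ over the rounds, and put $X_r=\hat x(\Pi_r)$.
4. Independently for each rectangle $r$, choose at most one member of $\Pi_r$, taking $\pi$ with probability $\hat x_\pi/\max\{1,X_r\}$. Return the chosen placements.

The output is always a solution. By (9), $t_v=0$ forces $x_{\pi,v}=0$. So (7) gives $\mathbb E\,\xi_\pi=x_\pi$ for every usable $\pi$.

The next lemma is the reason why one tree per placement suffices. Let $\Sigma_p$ consist of those $\pi\in\Pi_p$ for which the wing containing $p$ is safe. All members of $\Sigma_p$ are usable.

**Lemma 5.** *For every $p$ we have $x(\Sigma_p)\ge y_p-4k\delta$.*

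*Proof.* Fix a flank $F$ containing $p$. Consider the cells of $F$ outside $Z$ whose column number is smaller than that of $p$. Among those in or above the row of $p$, let $q'$ be one whose row is nearest to that of $p$. Define $q''$ in the same way among those in or below the row of $p$. Either cell may fail to exist.

Let $\pi\in\Pi_p^F$ have an unsafe wing in $F$. Its stem contains a cell $q\notin Z$. Since $p$ lies in the tip, $q$ is one of the cells just considered. The wing contains all rows between those of $p$ and $q$, in all columns up to that of $p$. Hence it contains $q'$ or $q''$.

Both of these cells have $u$-value below $\delta$. By (6), all such $\pi$ together have $x$-value at most $4\delta$. Summing over the $k$ flanks that contain $p$ and using (5) proves the lemma. □

**Lemma 6.** *Let $A'$ be a subset of a member of $\mathcal A$. In a single round, $\operatorname{Cov}(\xi_\pi,\xi(A'))\le2k\,x_\pi$ for every $\pi$. In particular, $\operatorname{Var}\xi(A')\le2k\,x(A')$.*

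*Proof.* We may assume that $\pi$ has exactly one unsafe wing, in the flank $F$, since otherwise $\xi_\pi$ is constant. Other trees are independent of $\mathcal T_F$, and we ignore nodes with $t_v=0$.

If $v,v'\in\mathcal T_F$ have lowest common ancestor $o$, then
$$\operatorname{Cov}(I_v/t_v,\ I_{v'}/t_{v'})=1/t_o-1.$$
This is zero if $o$ is the root, and it lies between 0 and $1/t_o$ otherwise. Therefore
$$\operatorname{Cov}(\xi_\pi,\xi(A'))\le\sum_{v\in\mathcal T_F}x_{\pi,v}\sum_{o\succeq v,\ o\ne\text{root}}\frac1{t_o}\sum_{\pi'\in A'}\sum_{v'\preceq o}x_{\pi',v'}.$$
By (9), each of the at most $k$ nodes $o$ contributes at most 2. Now (7) gives the first claim. Summing it over $\pi\in A'$ gives the second. □

**Lemma 7.** *The output covers $p$ with probability at least $\kappa y_p-2\varepsilon/3$.*

*Proof.* Write $r(\pi)$ for the rectangle of $\pi$, and put
$$\sigma=\sum_{\pi\in\Sigma_p}\frac{\hat x_\pi}{\max\{1,X_{r(\pi)}\}}.$$
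Given $\hat x$, the choices in step 4 are independent. So $p$ is covered with probability at least $1-e^{-\sigma}\ge\kappa\min\{1,\sigma\}$. It remains to show that $\mathbb E\min\{1,\sigma\}\ge y_p-2\varepsilon/3$.

Put $a=x(\Sigma_p)$. If $a=0$, the claim follows from Lemma 5. Otherwise let $\lambda=\min\{1,1/a\}$ and $\eta=\sqrt{2k/T}\le\varepsilon/9$. Write $z_+=\max\{z,0\}$. Since $1/\max\{1,X\}\ge1-(X-1)_+$ and $\lambda a\le1$,
$$\min\{1,\sigma\}\ge\min\{1,\lambda\sigma\}\ge\lambda a-\lambda\,|\hat x(\Sigma_p)-a|-\lambda\sum_{\pi\in\Sigma_p}\hat x_\pi\,(X_{r(\pi)}-1)_+.\tag{10}$$
The variable $\hat x(\Sigma_p)$ has mean $a$, and by Lemma 6 its variance is at most $\eta^2a$. So the first subtracted term has expectation at most $\lambda\eta\sqrt a\le\eta$.

For the last term, fix $\pi\in\Sigma_p$, put $r=r(\pi)$, and fix one round, with weights $\xi$. Write $X_r=X'+\xi(\Pi_r)/T$, where $X'$ comes from the other rounds and is independent of $\xi$. By (4) and Lemma 6,
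$$\mathbb EX'\le1,\qquad \operatorname{Var}X'\le\eta^2,\qquad \mathbb E[\xi_\pi\,\xi(\Pi_r)]\le(2k+1)x_\pi.$$
The first two bounds give $\mathbb E(X'-1)_+\le\eta$. Also $(2k+1)/T\le\tfrac32\eta^2\le\eta$. Hence
$$\mathbb E\bigl[\xi_\pi(X_r-1)_+\bigr]\le x_\pi\,\mathbb E(X'-1)_++\frac{\mathbb E[\xi_\pi\,\xi(\Pi_r)]}T\le2\eta\,x_\pi.$$
Average over the rounds and sum over $\pi\in\Sigma_p$. The last term of (10) then has expectation at most $2\eta\lambda a\le2\eta$.

By Lemma 5 and $y_p\le1$, we conclude that
$$\mathbb E\min\{1,\sigma\}\ge\min\{1,a\}-3\eta\ge y_p-4k\delta-3\eta\ge y_p-2\varepsilon/3.\qquad\square$$

**Proof of Theorem 2.** Let $\hat S$ be the output, and let $\pi$ be one of its marked placements. A safe wing of $\pi$ lies in $Z\cup\operatorname{tips}(\pi)$. If $\pi$ has an unsafe wing, then $\hat x_\pi>0$ implies that a node sheltering this wing was kept in some round. All ancestors of that node were kept as well.

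Thus every cell covered by $\hat S$ lies in $Z$, in a chosen tip, or in the region of a kept node. We have $w(Z)\le\delta^{-1}\sum_q w_qu_q$. Each $\pi$ is chosen with probability at most $x_\pi$, and each node $v$ is kept $Tt_v$ times in expectation. It follows that $\mathbb E[g^-(\hat S)+c(\hat S)]$ is at most the sum of the three subtracted terms of (3).

By Lemma 7,
$$\mathbb E\,g^+(\hat S)\ge\kappa\sum_pg_py_p-2\varepsilon G/3.$$
So the expected profit is at least the optimum of (3)–(9) minus $2\varepsilon G/3$. Apply Lemma 4, and note that
$$\kappa g^+(S)\ge(1-1/e)g^+(S)-\varepsilon G/3,\qquad 1/\delta+2k+8k^2T=O(\varepsilon^{-2}\ell^3).\qquad\square$$

## 5. Red-blue covering and regret

When the use of one placement does not exclude another, the algorithm can be repeated. This removes both the constant $1-1/e$ and the additive term.

**Theorem 3.** *Randomized polynomial-time algorithms achieve the following ratios with high probability:*

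*(i) $O(\log^4\nu)$ for red-blue set cover with $\nu$ points and arbitrary axis-parallel rectangles in the plane, even with nonnegative weights on the red points and nonnegative costs on the rectangles;*

*(ii) $O(\ell^3\log(2mn))$ for minimizing the regret in BoPP with unlimited supply.*

**Proof of (i).** Take $\varepsilon=1/10$ in Theorem 2, and give each rectangle a list with one position. This is a $(1-1/e,\ 1/10,\ O(\ell^3))$-algorithm. By Lemma 1, covering instances with $b$ blue cells can be approximated within $O(\ell^3\log(2b))$. After passing to ranks, $\ell=O(\log\nu)$ and $b\le\nu$. □

**Proof of (ii).** We use the reduction of Miettinen (2008). Make the positive cells blue, and make each negative cell $q$ red with weight $w_q$. Take each placement as a separate fixed rectangle, with its original cost. For each positive cell $p$, add an auxiliary $1\times1$ rectangle at $p$ with cost $g_p$.

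A solution of BoPP, completed by auxiliary rectangles on its uncovered positive cells, is a cover whose loss equals its regret. Conversely, deleting the auxiliary rectangles from a cover leaves a solution whose regret is at most the loss. Now apply the bound from the proof of (i), with $b\le mn$. □

## 6. Conclusions

Shared penalties rule out any approximation ratio for the profit in BoPP, unless P = NP. They can nevertheless be controlled within a polylogarithmic factor, in the sense of (1), for all boards and all rectangle sizes. The same method approximates red-blue set cover with planar rectangles within $O(\log^4\nu)$. Under the assumptions of Section 2, a polylogarithmic ratio is the best possible there, and it is not attainable for boxes in three dimensions.

The exponents are not tight. Under those assumptions, the best exponent of the logarithm lies between 1 and 3 for the penalty factor in (1), and between 2 and 4 for red-blue set cover. We have not shown that the constant $1-1/e$ is optimal. The linear program is polynomial but large, and we have not tested it on the benchmark instances of Abraham et al. (2023).
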